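# How Much Must Federated Learning Reveal about Class Imbalance? Tight Bounds for Single-Class Clients without Shared Secrets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated methods for class imbalance are asked to fit every class without identifying the minority class. We determine how far this is possible when each client holds $m$ examples from one of two classes, the clients share no secret, and a computationally unbounded server sees every message.

For every hypothesis class of VC dimension $d\gg m$, we give a family of problems on which any protocol that reaches a small constant excess balanced error lets the server estimate the minority frequency to relative error $O(\sqrt{m/d})$. This holds for any number of clients, any amount of interaction or noise, and any imbalance ratio.

For protocols that compete to accuracy $\epsilon$ with the best of $K$ binary features, the additive error is $O(\epsilon\sqrt{m/\log K})$ on a second family. Here the attack is given the class-conditional distributions, and $K$ must exceed a fixed polynomial in $1/\epsilon$, the imbalance ratio and the logarithm of the number of clients.

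Both rates, the second for bounded imbalance ratio, are matched by uploading raw labelled data until each class has met a quota. In these regimes no protocol protects the class composition better in the worst case, up to constants.

## 1 INTRODUCTION

The class composition of a federation can be sensitive. It may be the prevalence of a disease among patients, or the share of fraudulent accounts at a bank. It is also the quantity on which the usual remedies for class imbalance depend, since resampling and reweighting both start from class counts.

Shen et al. (2022) therefore require that imbalance in Federated Learning (FL) be handled *agnostically*, without identifying the minority class. Their algorithm CLIMB reweights clients rather than classes and never estimates the composition. Its largest gains occur when every client holds a single class. The authors note that its dual variables can still point to minority clients, and they propose to protect these with a key that the clients share.

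An algorithm that does not compute a quantity may still reveal it. We ask whether *any* algorithm, with no such key, can learn a class-balanced model while its messages conceal the composition.

There are reasons to expect that one can. The best class-balanced classifier does not depend on the class frequencies, so the output need not reveal them. Clients may add arbitrary noise, and the server may compensate with more clients. Interaction can also keep messages nearly identically distributed for the two classes. We prove that a definite amount of leakage survives all of these devices.

**Contribution.** All results concern two classes, single-class clients with $m$ examples each, and protocols without shared secrets.

1. **A Limit for Every Hypothesis Class.** For each class of VC dimension $d$, we construct a finite family of problems on which every protocol admits an attack. The attack uses the transcript and knows the family, but not which member generated the data. If the class frequencies are $\pi$ and $1-\pi$, the probability that the model is accurate while the attack misidentifies the minority is at most $3\exp(-c(1-2\pi)^2d/m)$ (Theorem 3.1).

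2. **Dependence on the Accuracy.** For selection among sufficiently many features $K$, the role of $d$ is taken by the full sample complexity $\epsilon^{-2}\log K$, even for improper learners (Theorem 3.2). This attack is given the class-conditional distributions.

3. **Matching Protocols.** Raw upload with a quota matches the first bound, and matches the second for bounded imbalance ratio (Proposition 3.1). The second bound does need many features: for a fixed finite class and bounded imbalance ratio, interaction makes the leakage polylogarithmic in $1/\epsilon$ (Proposition 3.2).

## 2 RELATED WORKS

**Class Imbalance in Federated Learning.** One line of work collects the class composition or builds a proxy for it (Duan et al., 2019; Wang et al., 2021). CLIMB (Shen et al., 2022) avoids both, and Guleria et al. (2024) use homomorphic encryption. These works propose methods and do not bound what all methods must disclose.

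**Inference of the Composition.** Melis et al. (2019) infer properties of the training data from model updates, and Wang et al. (2019) recover label proportions. Such attacks exploit gradient-based training. Suri & Evans (2022) formalize distribution inference as a game in which the adversary knows the candidate distributions, which is the convention of our Theorem 3.2. They also measure leakage by comparison with raw samples, as we do.

**Impossibility Results.** Stadler et al. (2024) show, assuming strictly positive label posteriors, that a useful representation of a record leaks some attribute beyond its label. Closest to our question, Kurri et al. (2026) study distributed testing in which the server should learn the correct hypothesis but not the distribution within it. They prove an impossibility result for clients without a secret key and give schemes that use one.

**Lower Bounds for Interactive Protocols.** The product form of transcript probabilities underlies lower bounds under communication and local privacy constraints (Braverman et al., 2016; Duchi & Rogers, 2019; Barnes et al., 2020). Selection is a standard hard problem in that literature (Ullman, 2018; Asi et al., 2026). Our second proof adapts the hard distribution and cut-and-paste argument of Bar-Yossef et al. (2004) for $\ell_\infty$ estimation. It also uses a variant of CountSketch (Charikar et al., 2002). Two-party learning in which both examples and bits are exchanged was studied by Kane et al. (2019).

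**Comparison with Previous Works.** (1) Unlike the attacks above, ours apply to every protocol in the model, including protocols designed to defeat them. (2) We go from impossibility to matching rates, for a specified secret and in terms of the complexity of the learning problem. (3) We place no communication or privacy budget on any client, so the contraction inequalities used for such budgets do not apply.

## 3 FEDERATED LEARNING WITH A PRIVATE CLASS COMPOSITION

Let $P_0,P_1$ be class-conditional distributions on $\mathcal X$, and let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$. Write $P(h)=\Pr_{x\sim P}[h(x)=1]$. The balanced error and its excess are

$$\mathrm{err}(h)=\tfrac12\big(1-P_1(h)+P_0(h)\big),\qquad \mathcal E(h)=\mathrm{err}(h)-\inf_{h'\in\mathcal H}\mathrm{err}(h').$$

Class 1 has frequency $\pi\in(0,1)$, and $\pi_*=\min(\pi,1-\pi)$ is the minority frequency. The letters $c,C$ denote positive absolute constants.

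**Motivating Example.** Suppose the server has a guess $\theta$ for $P_1(h)$. It asks a client with label $Y$ and example $X$ for a random bit of mean $\frac12+\frac14\mathbf 1\{Y=1\}(h(X)-\theta)$. Over the population this bit has mean

$$\tfrac12+\tfrac14\pi\big(P_1(h)-\theta\big).$$

Many such bits tell the server how to correct $\theta$. As $\theta$ improves, the bits approach fair coins whatever $\pi$ is. The server can thus consult very many clients and learn little about $\pi$. A lower bound on leakage cannot be obtained just by counting the examples that a learner uses.

### 3.1 Problem Formulation

**Assumption 3.1 (Single-Class Clients).** *There are $N$ independent clients. Client $i$ has a label $Y_i\sim\mathrm{Bernoulli}(\pi)$ and a sample $S_i\sim P_{Y_i}^m$.*

This is the case $\alpha=0$ of Shen et al. (2022), with labels assigned at random. The server is not told which clients share a class.

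**Assumption 3.2 (No Shared Secrets).** *The parties exchange a bounded number of messages from countable alphabets. Past messages determine the next speaker. Each message depends on past messages and on the speaker's own data and independent randomness. The server sees the whole transcript $T$, whose last message is a classifier $\hat h$.*

A client may speak many times, and $\hat h$ need not lie in $\mathcal H$. FedAvg and unencrypted CLIMB are covered, with any local noise, clipping or client selection. A protocol is *$(\epsilon,\beta)$-accurate* on an instance if $\Pr[\mathcal E(\hat h)>\epsilon]\le\beta$.

### 3.2 Attack Construction

For a partial or complete transcript $t$, let $q_i(t;y,S)$ be the probability that client $i$, holding $(y,S)$, sends its messages in $t$ when shown the other messages in $t$. Define $q_0(t)$ in the same way for the server. Put

$$a_i=\mathbb E_{S\sim P_1^m}q_i(t;1,S),\qquad b_i=\mathbb E_{S\sim P_0^m}q_i(t;0,S),\qquad \ell_i(p)=pa_i+(1-p)b_i.$$

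At class frequency $p$, the probability of $t$ and its observed Fisher information are

$$L_t(p)=q_0(t)\prod_{i=1}^N\ell_i(p),\qquad J_t(p)=\sum_{i=1}^N\frac{(a_i-b_i)^2}{\ell_i(p)^2}.\tag{1}$$

**Algorithm 1** Likelihood attack

1. **Input:** the protocol, its transcript $t$, and either the pair $(P_0,P_1)$ or a finite family $\mathcal F$ of pairs.
2. If only $\mathcal F$ is given, choose the pair in $\mathcal F$ under which $\mathcal E(\hat h)$ is smallest.
3. Compute $a_i,b_i$ for all clients under this pair.
4. **Output:** a maximizer $\hat\pi$ of $L_t$ on $[0,1]$.

**Remark 3.1.** Some form of each assumption is needed. If every client holds both classes, uploading one example of each reveals nothing about their frequencies. Shared keys and private channels between clients violate Assumption 3.2, and they allow the class counts to be handled by secure computation (Ben-Or et al., 1988). In particular, the keyed variant of CLIMB is outside our model. We make no claim that Algorithm 1 is efficient, so computational cryptography is not ruled out either.

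### 3.3 Theoretical Guarantees

The proofs are in the Appendix.

**Theorem 3.1 (Learning Reveals the Minority).** *Let $\mathcal H$ shatter $d\ge4$ points. There is a finite family $\mathcal F$, depending only on these points, with the following property. Draw $(P_0,P_1)$ uniformly from $\mathcal F$, run any protocol under Assumptions 3.1 and 3.2, and run Algorithm 1 with input $\mathcal F$. For all $N,m\ge1$, $\pi\in(0,1)$ and $s\in(0,1]$,*

$$\Pr\Big[\mathcal E(\hat h)\le\tfrac1{64}\ \text{ and }\ |\hat\pi-\pi|\ge s\pi_*\Big]\le3\exp\Big(-c\,s^2\,\frac dm\Big).\tag{2}$$

Take $s=|1-2\pi|$. An error below $s\pi_*$ puts $\hat\pi$ on the correct side of $1/2$. So, for fixed $\pi\ne1/2$, a protocol that learns reliably can conceal the minority only if $m=\Omega(d)$. This is already the order of the number of examples per class needed to learn at constant accuracy.

For the dependence on $\epsilon$, let $\mathcal H_K=\{x\mapsto x_k:k\le K\}$ on $\{0,1\}^K$. Its VC dimension is $\lfloor\log_2K\rfloor$.

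**Theorem 3.2 (Leakage at the Sample Complexity).** *Let $\epsilon\le1/16$, $\mathcal H\supseteq\mathcal H_K$, and*

$$K\ge\Big(\frac{\ln(N+1)}{\epsilon\,\pi_*}\Big)^{C}.\tag{3}$$

*There is a prior on pairs of product distributions, depending only on $K$ and $\epsilon$, with the following property. Consider any protocol under Assumptions 3.1 and 3.2 that is $(\epsilon,\beta)$-accurate at frequency $\pi$ for all pairs of product distributions. Draw $(P_0,P_1)$ from the prior and give it to Algorithm 1. For all $m\ge1$ and $s\in(0,1]$,*

$$\Pr\big[|\hat\pi-\pi|\ge s\big]\le\beta+K^{-c}+2\exp\Big(-c\,s^2\,\frac{\ln K}{m\epsilon^2}\Big).\tag{4}$$

Condition (3) allows exponentially many clients in a power of $K$. The theorem covers any model class that can output a single feature, including linear classifiers.

For the converse, consider the *quota protocol*. Clients upload $(Y_i,S_i)$ in turn until $k$ clients of each class have done so or none remain. The server then minimizes the empirical balanced error. Let $\mathbb T_\pi$ denote the law of the transcript for fixed $P_0,P_1$.

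**Proposition 3.1 (Raw Upload).** *Let $\mathcal H$ have VC dimension $d\ge1$, and let $k=\lceil C(d+\ln(1/\beta))/(m\epsilon^2)\rceil$. The quota protocol is $(\epsilon,\beta)$-accurate if $N\ge C(k+\ln(1/\beta))/\pi_*$. For every $N$, $P_0$ and $P_1$, if $|\pi'-\pi|=s\pi_*$ with $s\le1/2$, then*

$$\mathrm{KL}(\mathbb T_\pi\|\mathbb T_{\pi'})\le8ks^2.$$

*Hence every estimator, even one given $P_0,P_1$, errs by at least $s\pi_*/2$ with probability at least $\frac14e^{-8ks^2}$ at one of $\pi,\pi'$.*

Fix a small constant $\beta$. Up to constant factors, the largest estimation error that an accurate protocol can force on the server on all instances is therefore as follows.

| Learning problem | Regime | Error in $\pi$ |
|---|---|---|
| Any class of VC dimension $d$, $\epsilon=1/64$ | $m\le cd$, any imbalance ratio | $\pi_*\sqrt{m/d}$ |
| $\mathcal H_K$, accuracy $\epsilon$ | (3), $m\le c\epsilon^{-2}\ln K$, bounded imbalance ratio | $\epsilon\sqrt{m/\ln K}$ |

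Table 1: Optimal protection of the class frequency, when there are enough clients to fill the quota.

Raw upload is not optimal for every class and accuracy.

**Proposition 3.2 (Small Classes).** *Let $|\mathcal H|=K$ and $\epsilon,\beta,\pi_0\in(0,1/2]$. With enough clients, there is a protocol that is $(\epsilon,\beta)$-accurate and satisfies*

$$\mathrm{KL}(\mathbb T_\pi\|\mathbb T_{\pi'})\le CK\ln^2\Big(\frac K{\epsilon\beta}\Big)\frac{(\pi-\pi')^2}{\pi_0^2}$$

*for all $P_0,P_1$ and all $\pi,\pi'\in[\pi_0,1-\pi_0]$.*

Thus Theorem 3.2 cannot hold without a lower bound on $K$ that is polynomial in $1/\epsilon$.

## CONCLUSION

For single-class clients with few examples, agnostic algorithm design alone cannot conceal the minority class from an unbounded server. In the regimes of Table 1, it cannot improve on raw upload by more than a constant factor. Better protection needs a resource outside the model, such as a shared key or a computational assumption.

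Three questions remain open: the optimal dependence on the imbalance ratio in Theorem 3.2, whether its attack needs to know $P_0,P_1$, and the optimal dependence on $\epsilon$ for a general hypothesis class.

## A PROOFS

### A.1 Accuracy of the Likelihood Attack

**Lemma A.1.** *Suppose Algorithm 1 uses the true pair. Let $\pi'\in[0,1]\setminus\{\pi\}$ and $\bar\pi=(\pi+\pi')/2$. For every $j\ge0$,*

$$\Pr_\pi\big[\pi'\text{ lies weakly between }\pi\text{ and }\hat\pi,\ \ J_T(\bar\pi)\ge j\big]\le e^{-(\pi-\pi')^2j/8}.$$

**Proof.** By (1), $L_t$ is log-concave, so $L_t(\pi')\ge L_t(\pi)$ on this event. Also

$$\ell_i(\pi)\ell_i(\pi')=\ell_i(\bar\pi)^2-\tfrac14(\pi-\pi')^2(a_i-b_i)^2.$$

Therefore $L_t(\pi)\le\sqrt{L_t(\pi)L_t(\pi')}\le L_t(\bar\pi)e^{-(\pi-\pi')^2j/8}$. Sum over $t$. ∎

Both theorems now reduce to showing that learning forces $J_T$ to be large.

### A.2 Proof of Theorem 3.1

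The next lemma says that transcripts with little Fisher information about $\pi$ are dominated by a single measure that does not depend on the minority distribution.

**Lemma A.2.** *Fix a protocol, $\pi\le1/2$, $P_0$, and a distribution $U$. There is a measure $M$ on transcripts, of total mass at most one, such that for every $P_1$ with $\frac12U\le P_1\le\frac32U$, every set $E$ and every $\lambda\ge0$,*

$$\Pr\big[T\in E,\ \pi^2J_T(\pi)\le\lambda\big]\le e^{10m\lambda}M(E)^{1/6}.$$

**Proof.** View partial transcripts as nodes of a tree. Let $a_i^U$ be $a_i$ computed with $U$ in place of $P_1$. Dropping the client index, define at every node

$$\ell=\ell(\pi),\qquad \ell^+=\ell(6\pi/5)=\ell+\tfrac15(\ell-b),\qquad g=2^{-m-1}\pi a^U.$$

The bounds on $P_1$ give

$$2g\le\pi a\le2\cdot3^mg.\tag{5}$$

At a node where this client speaks, each of $b,g,\ell^+$ equals the sum of its values at the children. They do not change when another party speaks. Define a convex and a concave potential,

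$$\phi=b+(g-b)_+=\max(b,g),\qquad \psi=\min(\ell^+,3b+2g)-(g-b)_+.$$

Both equal 1 at the root, and $\psi\le5\phi$. There are two cases.

- If $\ell\le2b$, then $g\le\ell/2\le b$ and $\ell^+\le3b$. Hence $\phi=b$ and $\psi=\ell^+$.
- If $\ell>2b$, then $\ell^+\ge\ell\ge2g$, so $\phi,\psi\ge g$. Moreover $\ell\le\pi a+\ell/2$, so (5) gives $\ell\le4\cdot3^mg$.

In particular, $\psi\ge0$.

*Two measures.* At a node $w$ where the client speaks, let $\Delta\ge0$ be the sum of $(g-b)_+$ over the children minus its value at $w$. Put $\gamma(w)=\Delta/\phi(w)$. If $\phi(w)=0$, then $\Delta=0$ and we put $\gamma(w)=0$. A sum of minima is at most the minimum of the sums. Summing over the children $w'$ and using $\psi\le5\phi$, we obtain

$$\sum_{w'}\phi(w')=\phi(w)+\Delta\le\phi(w)e^{\gamma(w)},\qquad \sum_{w'}\psi(w')\le\psi(w)-\Delta\le\psi(w)e^{-\gamma(w)/5}.$$

Let $\Sigma(t)$ be the sum of $\gamma(w)$ over the proper ancestors of $t$ at which some client speaks. By induction on the tree,

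$$M(t)=q_0(t)e^{-\Sigma(t)}\prod_i\phi_i(t),\qquad M'(t)=q_0(t)e^{\Sigma(t)/5}\prod_i\psi_i(t)$$

each have total mass at most one on the leaves. The measure $M$ does not depend on $P_1$.

*Comparison at a leaf.* At a leaf of positive probability, put $\eta_i=1-b_i/\ell_i\in[-1,1]$. Then $\sum_i\eta_i^2=\pi^2J_t(\pi)$.

If $\eta\le1/2$, we are in the first case, so $\phi=\ell(1-\eta)$ and $\psi=\ell(1+\eta/5)$. The inequality $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$ gives $\phi\psi^5\ge\ell^6e^{-6\eta^2/5}$.

If $\eta>1/2$, we are in the second case, so $\ell\le4\cdot3^m\phi^{1/6}\psi^{5/6}$. Here $4\cdot3^m\le e^{10m\eta^2}$.

Thus $\ell\le e^{10m\eta^2}\phi^{1/6}\psi^{5/6}$ in both cases. Multiply over clients. The terms $\Sigma(t)$ cancel in $M^{1/6}M'^{5/6}$, so

$$L_t(\pi)\le e^{10m\pi^2J_t(\pi)}M(t)^{1/6}M'(t)^{5/6}.$$

Sum over the event and apply Hölder's inequality. ∎

**Proof of Theorem 3.1.** Let $r=\lfloor d/4\rfloor$. By the Gilbert–Varshamov bound, there is $\mathcal V\subseteq\{\pm1\}^r$ of size at least $e^{r/8}$ with pairwise Hamming distances above $r/4$. Index $4r$ shattered points by $(y',j,\varsigma)\in\{0,1\}\times[r]\times\{\pm1\}$, and let $U$ be uniform on them. The family $\mathcal F$ is indexed by $(v^0,v^1)\in\mathcal V^2$ and consists of the pairs

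$$P_y(y',j,\varsigma)=\frac1{4r}\Big(1+\tfrac12\varsigma v^y_j\,\mathbf 1\{y'=y\}\Big),\qquad y\in\{0,1\}.$$

At each point $|P_1-P_0|=1/(8r)$, and $\mathcal H$ realizes the optimal labelling. So $\mathcal E(h)$ is the number of disagreements with that labelling, divided by $16r$. The optimal labellings of two distinct pairs differ at more than $r/2$ points. Hence $\mathcal E(\hat h)\le1/64$ implies that Algorithm 1 chooses the true pair.

By symmetry assume $\pi\le1/2$, and condition on $v^0$. Let $E_v$ be the set of transcripts on which the algorithm chooses $(v^0,v)$. These sets are disjoint. Take $\lambda=r/(960m)$. By Lemma A.2 and Jensen's inequality, the probability of choosing the true pair while $\pi^2J_T(\pi)\le\lambda$ is at most

$$\frac{e^{10m\lambda}}{|\mathcal V|}\sum_vM(E_v)^{1/6}\le e^{10m\lambda}|\mathcal V|^{-1/6}\le e^{-r/96}.$$

For $\pi'=(1\pm s)\pi$ we have $\ell_i(\bar\pi)\le\frac32\ell_i(\pi)$, so $J_t(\bar\pi)\ge\frac49J_t(\pi)$. Two applications of Lemma A.1 bound the remaining part of the event in (2) by $2e^{-s^2\lambda/18}$. Adding the bounds proves the theorem. ∎

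### A.3 Comments on Theorem 3.1

Lemma A.2 uses the data model only through (5) and the fact that $b_i$ does not depend on $P_1$. It therefore extends to more classes and to mixed clients. It suffices that clients of one type hold no examples of class 1, while clients of the other type hold at most $m$, along with any data unrelated to $P_1$. Then $\pi\le1/2$ is the frequency of the second type.

### A.4 Proof of Theorem 3.2

We regard the two classes as two communicating parties. A run with little Fisher information amounts to revealing few raw examples and little other information. We then show that this is not enough to find a useful feature.

**The prior.** By (3), we may assume that $K$ exceeds any given absolute constant. Let $\kappa$ be the least even integer with $\kappa\ge K^{1/3}$, and set

$$\sigma=\frac{4\epsilon}{\kappa+1},\qquad n=\Big\lceil\frac{\ln K}{10^4\epsilon^2}\Big\rceil,\qquad \lambda=\frac n{16m},\qquad I=K^{1/10}.$$

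If $\lambda<1$, then (4) is trivial for small $c$, so assume $\lambda\ge1$. For $w\in\Omega=\{0,\dots,\kappa+1\}^K$, let $\Pi_w=\bigotimes_k\mathrm{Bernoulli}(\frac12+\sigma w_k)$. All these means lie in $[\frac12,\frac34]$. We take $P_0=\Pi_u$ and $P_1=\Pi_v$.

Independently for each $k$, draw $D_k$ uniformly from $\{1,\dots,\kappa\}$ and draw a uniform sign $\xi_k$. Let $u_k$ be the even member of $\{D_k,D_k+\xi_k\}$ and $v_k$ the odd member. This defines the prior. Given $D$, the vector $v$ depends only on the signs with $D_k$ even, and $u$ only on the other signs. So $u$ and $v$ are conditionally independent, and each has mean $D$.

The *$k$-planted prior* is obtained by overwriting $(u_k,v_k)$ with $(0,\kappa+1)$.

**The leakage statistic.** For a fixed transcript $t$, put

$$z_i=\ln a_i(t,v)-\ln b_i(t,u),\qquad \Lambda=\sum_i\min(1,z_i^2).$$

Here $\ln0$ is replaced by a number more than 1 below all the finite logarithms that occur for this $t$, as $i,u,v$ vary. On transcripts of positive probability, for every $p\in(0,1)$,

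$$J_t(p)\ge\sum_i\frac{(a_i-b_i)^2}{\max(a_i,b_i)^2}\ge(1-e^{-1})^2\Lambda\ge\Lambda/3.\tag{6}$$

**Definition A.1 (System).** *A system is a countable family of functions $W_\tau(u,v,x)\ge0$, where $u,v\in\Omega$ and $x=(x^0,x^1)\in\mathcal X^n\times\mathcal X^n$, such that:*

- *(S1) For fixed $\tau$ and $x$, $W_\tau$ is a nonnegative function of $u$ times a nonnegative function of $v$.*
- *(S2) $\sum_\tau\max_vW_\tau\le e^I$ for all $u,x$, and $\sum_\tau\max_uW_\tau\le e^I$ for all $v,x$.*
- *(S3) The mass $\sum_\tau\mathbb E_xW_\tau(u,v,x)$ is at most one for all $u,v$, where $x\sim\Pi_u^n\otimes\Pi_v^n$.*

Every subfamily of a system is a system.

**Lemma A.3 (Reduction).** *Using $u,v$, the labels and extra randomness, one can attach to each run a record $\tau$ that contains the transcript, and designate some records as passed, so that:*

- *(a) For all $u,v$, $\Pr[\Lambda\le\lambda\text{ and }\tau\text{ is not passed}]\le5/K$.*
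- *(b) A passed record determines whether $\Pi_v(\hat h)-\Pi_u(\hat h)\ge2\epsilon$.*
- *(c) There is a system indexed by the passed records with $\Pr[\tau\mid u,v]=\mathbb E_xW_\tau(u,v,x)$.*

**Proof.** *Comparisons.* A comparison asks whether $f(v)\le g(u)$, for real functions $f,g$ on $\Omega$. Sort the $2|\Omega|$ values, placing values of $f$ first among ties. Give them distinct binary ranks of a common length at most $K^2$. The *cell* of $(u,v)$ consists of the longest common prefix of their ranks and the next bit of the rank of $u$. The cells partition $\Omega^2$ into rectangles, and each cell determines the answer. A fixed $u$, or a fixed $v$, is consistent with at most $K^2$ cells.

*The record.* Let $G=\lceil C_1\lambda\ln(NK)\rceil$ for a large absolute constant $C_1$, and let $I_0=20(\lambda+\ln K)/\pi_*$. Given the labels $y$ and the transcript $t$, proceed as follows.

1. In each of $G$ independent rounds, draw $\varsigma\in\{-1,0,1\}^N$ with independent symmetric entries, each nonzero with probability $1/(200\lambda)$. Call the round *loud* if $|\sum_i\varsigma_iz_i|>1/2$. Two comparisons decide this.
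2. Let $\hat B$ contain client $i$ if more than half of the rounds with $\varsigma_i\ne0$ are loud. Fail if $|\hat B|>16\lambda$.
3. Using two comparisons, fail unless

$$\prod_{i\notin\hat B,\,y_i=1}a_i\le e^{I_0}\prod_{i\notin\hat B,\,y_i=1}b_i\qquad\text{and}\qquad\prod_{i\notin\hat B,\,y_i=0}b_i\le e^{I_0}\prod_{i\notin\hat B,\,y_i=0}a_i.\tag{7}$$

4. Decide the inequality in (b) with one more comparison.

The record consists of the random vectors, $y$, $t$, and the cells of all comparisons. It is passed if no step fails. This gives (b).

*Proof of (a).* Consider runs with $\Lambda\le\lambda$. Let $B=\{i:|z_i|>1\}$, so $|B|\le\lambda$. Fix a client $i$. In one round, some other member of $B$ has a nonzero entry with probability at most $1/200$. The other clients outside $B$ contribute variance at most $1/200$. By Chebyshev's inequality, $|\sum_{j\ne i}\varsigma_jz_j|\le1/4$ with probability at least $1-17/200>0.9$.

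A round with $\varsigma_i\ne0$ is therefore loud with probability at least $0.9$ if $|z_i|>1$, and at most $0.1$ if $|z_i|\le1/4$. Chernoff and union bounds give, except with probability $1/K$,

$$B\subseteq\hat B\subseteq\{i:|z_i|>1/4\}.$$

In that case $|\hat B|\le16\lambda$.

Next let $Z=\sum_{i\notin B}z_i$ and $\pi^\pm=\pi\pm\pi_*/2$. The function $z\mapsto\ln(1-p+pe^z)$ has slope $p$ at zero and second derivative in $[0,1/4]$. Hence

$$\ln\frac{\ell_i(\pi^\pm)}{\ell_i(\pi)}\ge\pm\frac{\pi_*z_i}2-\frac{z_i^2}8\qquad(i\notin B).$$

For $i\in B$ the ratio is at least $1/2$. Thus $\ln(L_T(\pi^\pm)/L_T(\pi))\ge\pm\pi_*Z/2-\lambda$. Each likelihood ratio has expectation at most one. By Markov's inequality, $|Z|\le2(\lambda+\ln K)/\pi_*$ except with probability $2/K$.

Given $t$, the labels are independent by the product form (1). For $i\notin B$, the conditional mean of $Y_i$ is within $|z_i|/4$ of $\pi$. Hoeffding's inequality gives, except with probability $2/K^2$,

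$$\Big|\sum_{i\notin B}Y_iz_i-\pi Z\Big|\le\lambda/4+\sqrt{\lambda\ln K}.$$

Both $\sum_{i\notin B}Y_iz_i$ and $\sum_{i\notin B}(1-Y_i)z_i$ are then at most $|Z|+\lambda/4+\sqrt{\lambda\ln K}$ in absolute value. Removing $\hat B\setminus B$ changes each by at most $16\lambda$. The resulting bound is below $I_0$, so (7) holds.

*Proof of (c).* A passed record determines $\hat B$ and a rectangle $\mathcal R_\tau$, the intersection of its cells. Since $m|\hat B|\le n$, we can assign to the clients $i\in\hat B$, in increasing order, disjoint blocks $x_{(i)}$ of $m$ examples from $x^{y_i}$. Let $\nu$ be the probability of the recorded labels and random vectors. Define

$$W_\tau=\nu\,q_0(t)\,\mathbf 1\{(u,v)\in\mathcal R_\tau\}\prod_{i\in\hat B}q_i(t;y_i,x_{(i)})\prod_{i\notin\hat B,\,y_i=1}a_i(t,v)\prod_{i\notin\hat B,\,y_i=0}b_i(t,u).$$

Averaging over $x$ gives $\Pr[\tau\mid u,v]$, so (S3) holds. Property (S1) is immediate. By (7),

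$$\max_vW_\tau\le e^{I_0}\nu\cdot q_0(t)\prod_{i\in\hat B}q_i(t;y_i,x_{(i)})\prod_{i\notin\hat B}b_i(t,u).$$

For fixed $y,\hat B,x,u$, the expression after $\nu$ sums to one over $t$. Indeed, it is the transcript law when the clients in $\hat B$ have fixed inputs and all others are of class 0.

For fixed $y$, $t$ and random vectors, at most $K^{2(2G+3)}$ sequences of cells are consistent with $u$. There are at most $(N+1)^{16\lambda}$ choices of $\hat B$. Hence

$$\ln\sum_\tau\max_vW_\tau\le I_0+2(2G+3)\ln K+16\lambda\ln(N+1)=O\Big(\frac{\ln(N+1)\ln^3K}{\epsilon^2\pi_*}\Big).$$

By (3), this is at most $I$. The other half of (S2) is symmetric. ∎

Call a passed record *strong* if the inequality in (b) holds, and *weak* otherwise.

**Lemma A.4 (No Useful Classifier under the Prior).** *Under the prior, the record is strong with probability at most $1/K$.*

**Proof.** We use the following concentration inequality (Boucheron et al., 2013, Chapter 5). Let $\xi$ be uniform on a cube, and let $\xi^{(k)}$ be $\xi$ with sign $k$ flipped. If $\sum_k(f(\xi)-f(\xi^{(k)}))^2\le V$ everywhere, then $\Pr[f-\mathbb Ef\ge s]\le e^{-s^2/V}$.

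Fix $D$ and any classifier $h$, and let $f=\Pi_v(h)$. By multilinearity, $\mathbb Ef=\Pi_D(h)$. Flipping sign $k$ changes $f$ by at most $2\sigma|\partial_k|$, where $\partial_k=\Pi_v(h\mid x_k=1)-\Pi_v(h\mid x_k=0)$. Bessel's inequality gives $\frac3{16}\sum_k\partial_k^2\le\mathrm{Var}(h)\le\frac14$. Hence

$$\Pr_v\big[\Pi_v(h)-\Pi_D(h)\ge\epsilon\big]\le e^{-3\epsilon^2/(16\sigma^2)}\le e^{-\kappa^2/100}.\tag{8}$$

By (S2), $R(\tau\mid u,x)=e^{-I}\max_vW_\tau(u,v,x)$ has total mass at most one. Given $D$ and $u$, consider the reference measure that draws $v$ from its conditional prior, $x$ from $\Pi_u^n\otimes\Pi_D^n$, and $\tau$ from $R$. Under this measure, $v$ is independent of the classifier in $\tau$, so (8) applies to that classifier.

On passed records, the true law has density at most $e^I\,\Pi_v^n(x^1)/\Pi_D^n(x^1)$ with respect to the reference measure. The ratio $\Pi_v^n/\Pi_D^n$ has second moment at most $(1+16\sigma^2/3)^{nK}$. By Cauchy–Schwarz,

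$$\Pr\big[\text{passed},\ \Pi_v(\hat h)-\Pi_D(\hat h)\ge\epsilon\big]\le\exp\big(I+3nK\sigma^2-\kappa^2/200\big).$$

This is at most $1/(2K)$, because $nK\sigma^2=O(K^{1/3}\ln K)$ and $\kappa^2\ge K^{2/3}$. The same argument applies to $\Pi_D(\hat h)-\Pi_u(\hat h)\ge\epsilon$. A strong record requires one of these two events. ∎

**Lemma A.5 (Planting Goes Unnoticed).** *Suppose a system has expected mass $p$ under the prior and $p_k$ under the $k$-planted prior. Then $\frac1K\sum_kp_k\ge p-O(K^{-1/5000})$.*

**Proof.** We may assume $p\ge1/K$. Let $Q$ be the law of $(D,\xi,x)$ under the prior, and let $\tilde Q=QW_\tau/p$, a probability law on $(D,\xi,x,\tau)$. Write $\chi_k\in\{0,1\}^{2n}$ for column $k$ of $x$. Under $Q$, the triples $(D_k,\xi_k,\chi_k)$ are independent.

*Step 1: most columns are barely affected.* Define $R$ from this system as in Lemma A.4, and complete it to a probability kernel with a dummy symbol. Since $\tilde Q\le(e^I/p)\,QR$,

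$$\mathrm{KL}(\tilde Q\|QR)\le I':=I+\ln K.\tag{9}$$

Under $QR$, given $(D,u,x,\tau)$, the signs with $D_k$ even are independent with laws $Q_{\xi_k\mid D,x}$. Apply the chain rule and superadditivity of relative entropy against a product law. Then remove the conditioning on $u$ by convexity. This gives

$$\mathbb E_{\tilde Q}\sum_{k:\,D_k\text{ even}}\mathrm{KL}\big(\tilde Q_{\xi_k\mid D,x,\tau}\,\big\|\,Q_{\xi_k\mid D,x}\big)\le I'.$$

The other half of (S2) gives the same bound for odd $D_k$. Define

$$\delta_k=\mathbb E_{\tilde Q}\big|\tilde Q(\xi_k=1\mid D,x,\tau)-Q(\xi_k=1\mid D,x)\big|.$$

Pinsker's inequality gives $\sum_k\delta_k^2\le I'$. Let $\delta_k'$ be the total variation distance between the laws of $(D_k,\xi_k,\chi_k)$ under $\tilde Q$ and $Q$. By (9), superadditivity and Pinsker's inequality, $\sum_k\delta_k'^2\le I'$. Hence

$$\frac1K\sum_k(\delta_k+\delta_k')\le2\sqrt{I'/K}.\tag{10}$$

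*Step 2: cut and paste.* Fix $k$. The possible values of $(u_k,v_k)$ form a path

$$\omega_0=(0,1),\quad\omega_1=(2,1),\quad\omega_2=(2,3),\quad\dots,\quad\omega_\kappa=(\kappa,\kappa+1).$$

Given $D_k=j$, the signs $-1$ and $+1$ select $\omega_{j-1}$ and $\omega_j$. Put $\omega_*=(0,\kappa+1)$. For $j\in\{0,\dots,\kappa,*\}$, let $\mu_j$ be the law of $\chi=\chi_k$ at $\omega_j$. With $\zeta=(D_{-k},\chi_{-k},\tau)$, define

$$w_j(\zeta,\chi)=\sum_{\xi_{-k}}Q(D_{-k},\xi_{-k},\chi_{-k})\,W_\tau(u,v,x)\Big|_{(u_k,v_k)=\omega_j}.$$

Then $p_k=\sum_{\zeta,\chi}\mu_*w_*$. Under $Q$, the vectors $u_{-k}$ and $v_{-k}$ are independent given $(D_{-k},\chi_{-k})$. So by (S1), for fixed $(\zeta,\chi)$, the sum defining $w_j$ is a function of $u_k$ times a function of $v_k$. We claim that

$$w_*\ge w_0-\sum_{j=1}^\kappa|w_j-w_{j-1}|.\tag{11}$$

If some $w_j$ on the path is zero, the right side is nonpositive. Otherwise the product form gives $w_*=w_0\prod_{j\text{ even}}w_j/w_{j-1}$, where $2\le j\le\kappa$. Put $A_j=w_0\prod_{i=1}^j\min(1,w_i/w_{i-1})$. Then $w_*\ge A_\kappa$ and $A_j\le w_j$. It follows that $A_{j-1}-A_j\le|w_j-w_{j-1}|$, and summing proves (11).

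Under $\tilde Q$, the outcome $(D_k=j,\ \xi_k=1,\ \zeta,\ \chi)$ has probability $\mu_jw_j/(2\kappa p)$. With $\xi_k=-1$ it has probability $\mu_{j-1}w_{j-1}/(2\kappa p)$. Substituting in the definitions gives

$$\sum_{j=1}^\kappa\sum_{\zeta,\chi}\frac{\mu_j\mu_{j-1}}{\mu_j+\mu_{j-1}}|w_j-w_{j-1}|=2\kappa p\,\delta_k,\qquad\sum_\chi\mu_0\Big|\sum_\zeta w_0-p\Big|\le4\kappa p\,\delta_k'.\tag{12}$$

*Step 3: the revealed examples.* Let $\mathcal Z$ be the set of columns in which each half has a number of ones within $n\epsilon$ of its mean under $\mu_*$. By Hoeffding's inequality,

$$\mu_*(\mathcal Z)\ge1-4e^{-2n\epsilon^2}\ge1-4K^{-1/5000}.$$

Consider a half with $o$ ones, whose parameter is $\theta$ under $\mu_*$ and $\theta'$ under $\mu_j$. Its log-likelihood ratio is

$$n\,\mathrm{kl}(\theta\|\theta')+(o-n\theta)(\operatorname{logit}\theta-\operatorname{logit}\theta'),$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. Since $\theta,\theta'\in[\frac12,\frac34]$ and $|\theta-\theta'|\le4\epsilon$, this is at most $(86+22)n\epsilon^2$ on $\mathcal Z$. So on $\mathcal Z$ we have $\mu_*\le\Gamma\mu_j$ for every $j$, where $\Gamma=e^{216n\epsilon^2}\le eK^{0.022}$. In particular, $\mu_j\mu_{j-1}/(\mu_j+\mu_{j-1})\ge\mu_*/(2\Gamma)$ there.

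Multiply (11) by $\mu_*$, sum over $\zeta$ and $\chi\in\mathcal Z$, and apply (12) with $p\le1$. We obtain

$$p_k\ge p\,\mu_*(\mathcal Z)-4\kappa\Gamma(\delta_k+\delta_k').$$

By (10), the last term averages to $O(K^{1/3+0.022+0.05-1/2})=O(K^{-0.09})$. ∎

**Proof of Theorem 3.2.** Under the $k$-planted prior, the classifier $h(x)=x_k$ has $\Pi_v(h)-\Pi_u(h)=4\epsilon$. So $\mathcal E(\hat h)\le\epsilon$ implies $\Pi_v(\hat h)-\Pi_u(\hat h)\ge2\epsilon$. By accuracy, a weak record has probability at most $\beta$ under each planted prior.

Apply Lemma A.5 to the system of weak records. Under the original prior, a weak record has probability at most $\beta+O(K^{-1/5000})$. Lemmas A.3(a) and A.4 now give

$$\Pr[\Lambda\le\lambda]\le\beta+O(K^{-1/5000})+6/K\le\beta+K^{-c}.$$

Finally, apply (6) and Lemma A.1 with each of $\pi'=\pi\pm s$ that lies in $[0,1]$. This gives

$$\Pr\big[\Lambda>\lambda,\ |\hat\pi-\pi|\ge s\big]\le2e^{-s^2\lambda/24}.$$

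Substituting the value of $\lambda$ proves (4). ∎

### A.5 Proofs of the Propositions

**Proof of Proposition 3.1.** By a Chernoff bound, both quotas are met with probability at least $1-\beta/2$. Given the labels, the server then has at least $km$ independent examples of each class. VC uniform convergence gives the accuracy claim.

The expected number of clients who speak is at most $k/\pi+k/(1-\pi)\le2k/\pi_*$. Given a client's label, its sample does not depend on $\pi$. By the chain rule, each speaker contributes

$$\mathrm{kl}(\pi\|\pi')\le\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le4s^2\pi_*.$$

The total is at most $8ks^2$. The last claim follows from the Bretagnolle–Huber inequality, by which the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. ∎

**Proof of Proposition 3.2.** We recentre the queries as in the motivating example. Recentring at logarithmic cost is familiar from adaptive design (Lai & Robbins, 1979).

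For each class $y$ and each $h\in\mathcal H$, maintain an interval for $P_y(h)$, initially $[0,1]$. When it has midpoint $\theta$ and length $w>\epsilon$, ask $\lceil128\ln(1/\eta)/(\pi_0w)^2\rceil$ fresh clients for a bit of mean

$$\tfrac12+\tfrac14\mathbf 1\{Y=y\}(h(X)-\theta),$$

where $X$ is the client's first example. Delete the lowest quarter of the interval if most bits are 1, and the highest quarter otherwise. There are $G=O(K\ln(1/\epsilon))$ stages in total. Set $\eta=\beta\epsilon^2/G$.

A stage can delete the true value only if the majority goes against a bias of at least $\pi_0w/16$. By Hoeffding's inequality, this has probability at most $\eta$. With probability at least $1-\beta$, all final midpoints are therefore within $\epsilon/2$ of their targets. Minimizing the estimated balanced error then gives excess at most $\epsilon$.

All bit means lie in $[\frac14,\frac34]$, so one bit contributes at most $\frac13(\pi-\pi')^2(P_y(h)-\theta)^2$ to the divergence. Moreover $\mathbb E(P_y(h)-\theta)^2\le w^2+G\eta\le2w^2$. Each stage thus contributes $O\big(\ln(1/\eta)(\pi-\pi')^2/\pi_0^2\big)$. Summing over the $G$ stages proves the bound. ∎
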